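# Two-Phase Coding of Arbitrary Hose Traffic in Statically Provisioned Bidirectional Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-phase routing carries variable traffic over fixed circuits and through one intermediate router. When each node has equal ingress and egress bounds, it achieves at least half the throughput of the best traffic-dependent routing. With unequal bounds, fixed routes can lose a logarithmic factor, and fixed circuits with any constant number of intermediate routers can lose a polynomial factor. We show that both losses disappear if the layer below the routers applies fixed linear maps. In every network with symmetric link capacities, and for all ingress and egress bounds, a static, traffic-oblivious scheme with one intermediate router per packet fragment achieves at least one third of the optimal dynamic throughput, in the limit of long frames. The ingress need not know the destination of a packet. The guarantee holds even against schemes that choose a new linear network code for every traffic matrix. If the ingress may use destinations, the same architecture serves all traffic matrices on $n$ nodes within a factor $O(\log n)$ of their individual optima. We prove that this factor is optimal for static linear layers with any constant number of phases. Finally, removing the intermediate router costs oblivious schemes a factor $\Omega(\sqrt n)$ on a star, whereas our guarantees lose only a factor of two if the endpoints know the traffic matrix.**

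***Index Terms*—Hose traffic model, IP-over-optical, network coding, oblivious routing, static provisioning, two-phase routing, Valiant load balancing.**

## I. Introduction

A backbone operator who cannot predict traffic would like to configure the network once. Kodialam, Lakshman, Orlin, and Sengupta [10] turn this wish into concrete requirements. The layer below the routers must be static. Traffic should visit few intermediate routers. Changes in traffic should not have to be detected. For service overlays, the ingress should be able to forward a packet without knowing its destination, a property called *indirection*.

Two-phase routing meets these requirements by sending traffic over fixed circuits to intermediate nodes, and from there to the destinations. Its *throughput efficiency* is its throughput divided by that of the best traffic-dependent routing. In the hose model, node $i$ sends at most $R_i$ and receives at most $C_i$. The efficiency is at least $1/2$ when $R_i=C_i$ for every $i$ [11].

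That assumption is natural for router ports but not for individual services. In video-on-demand, for example, a few servers feed whichever clients are active. Without the assumption, there are $n$-node networks in which every fixed routing has efficiency $O(1/\log n)$ [7], and networks in which fixed circuits with one intermediate router have efficiency $O(1/\sqrt n)$.

We show that all four requirements are nevertheless compatible with constant efficiency. The one change is that the static layer may add symbols and multiply them by fixed constants. It never inspects a header, and its coefficients and bandwidths never change. We call the resulting scheme *two-phase coding*. For networks with symmetric link capacities, and in the limit of long frames, we prove the following.

1. **Hose traffic.** For all $R_i$ and $C_i$, two-phase coding has efficiency at least $1/3$ and supports indirection (Theorem 3). The same bound holds against traffic-dependent linear coding (Theorem 4).
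2. **Arbitrary traffic.** Without indirection, one static configuration serves every traffic matrix within $O(\log n)$ of its own optimum (Theorem 5). This matches Räcke's bound for oblivious routing [15], where packet switching is available at every node. No static linear scheme with a constant number of phases does asymptotically better (Theorem 6).
3. **Necessity of the ingredients.** Constant efficiency is impossible with circuits alone and a constant number of intermediate routers (Theorem 1). It is also impossible for oblivious schemes with no intermediate router (Theorem 7). The router can be removed if the endpoints know the traffic (Theorem 8).

TABLE I. WORST-CASE LOSS RELATIVE TO OPTIMAL DYNAMIC ROUTING

| Static layer | Intermediate routers | Traffic known to routers | Hose traffic | All traffic |
|---|---|---|---|---|
| Circuits | $h-1$, for fixed $h$ | Yes | $\Omega(n^{1/h})$ | $\Omega(n^{1/h})$ |
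| Linear | 0 | No | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |
| **Linear** | **1** | **No** | **at most 3** | $\Theta(\log n)$ |
| Linear | 0 | Yes | at most 6 | $\Theta(\log n)$ |

These results concern throughput, not delay or equipment cost. The static layer needs buffers and finite-field arithmetic, which a plain optical cross-connect lacks. We do not claim that the constant 3 is optimal.

Section II defines the model, and Section III gives the limits of existing methods. Section IV describes two-phase coding. Sections V and VI apply it to hose traffic and to arbitrary traffic. Section VII examines the role of the intermediate router. Sections VIII and IX discuss related work and conclude. The longer proofs are in the Appendix.

### A. Notation

The network $G=(N,E)$ is connected, has $n\ge2$ nodes, and has no parallel links. Link $e$ has capacity $u_e>0$. *Throughout, capacities are symmetric:* each link $(i,j)$ has a reverse link $(j,i)$ of equal capacity. For a vector $f$ on links, $\bar f$ is its reversal, so $\bar u=u$. Vector inequalities are componentwise. A flow is *within* $a$ if it uses at most $a_e$ on every link $e$.

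## II. Traffic Variability and Static Provisioning

### A. Traffic Variation Model

A matrix $T=[t_{ij}]$ is *routable* if it can be carried by a multicommodity flow within $u$. Diagonal entries need no transport and are discarded. For a bounded family $\mathcal T$ of matrices, $\lambda_{\rm OPT}$ is the largest $\lambda$ for which every matrix in $\lambda\mathcal T$ is routable. We assume that $\mathcal T$ contains some nonzero traffic.

The hose family $\mathcal T(\vec R,\vec C)$ consists of the matrices with row sums at most $R_i$ and column sums at most $C_j$ [3], [5].

More generally, call a family *separable* if it consists of all matrices whose row-sum vector lies in $\mathcal R$ and whose column-sum vector lies in $\mathcal C$. Here $\mathcal R$ and $\mathcal C$ are any compact, downward closed sets of nonnegative vectors. Such families can express a cap on total traffic, regional caps, or mobile hosts that move their bandwidth between nodes.

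### B. Static Schemes

Symbols are elements of a finite field $F$. Each node has *input slots*, written by its router, and *output slots*, read by its router.

A *layer* is a fixed finite sequence of transmissions. Each transmission sends one symbol across a link. That symbol is a fixed linear combination of the sender's input slots and the symbols it received earlier. At the end, each output slot holds a fixed linear combination of the symbols available at its node. A layer therefore has a fixed *transfer matrix* from input slots to output slots. A *circuit* is the special case that relays symbols unchanged along a path.

An *$h$-phase scheme* with frame length $K$ has $h$ layers, which together make at most $Ku_e$ transmissions on link $e$. Successive frames are pipelined. In each frame:

- Router $i$ is given a message, possibly empty, for each destination $j$.
- In phase $p$, each router fills its input slots as an arbitrary deterministic function of its own messages and its earlier outputs. Layer $p$ is then run.
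- After phase $h$, each router must recover the messages addressed to it, without error.

The scheme *carries* $T$ if it succeeds whenever the message from $i$ to $j$ has at most $\lceil Kt_{ij}\rceil$ symbols, for all $i,j$. It is *oblivious* if routers have no information beyond that listed above. It is *traffic-aware* if they are also told all message lengths. The layers are fixed in both cases.

Throughput $\lambda$ is *attainable* for $\mathcal T$ by a class of schemes if, for every $\theta<1$, a single scheme in the class carries all matrices in $\theta\lambda\mathcal T$.

## III. Limits of Existing Methodologies

Suppose first that every node may switch packets, but each source–destination pair splits its traffic over fixed paths in fixed proportions. Goyal, Olver, and Shepherd [7] give hose instances in which the capacity needed for any such routing costs $\Omega(\log n)$ times that needed for dynamic routing. If the cheaper capacity is installed, every fixed routing has efficiency $O(1/\log n)$.

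Suppose instead that routes may depend on traffic, but must use a few statically provisioned circuits. The loss can then be much larger.

*Theorem 1:* Consider the unit-capacity path on nodes $0,1,\ldots,m$. Let $C_0=1$ and $R_1=\cdots=R_m=1$, with all other bounds zero, so that $\lambda_{\rm OPT}=1$. Suppose that circuits have fixed bandwidths and each unit of traffic uses at most $h\le(\ln m)/3$ circuits. Even with traffic-dependent fractional routing, the throughput is at most
$$\frac{60}{h\,m^{1/h}}.$$

The proof is in Appendix A. With $h=2$, it shows that no generalization of the split ratios in two-phase routing gives constant efficiency.

This path also suggests a remedy. Let a block of $K$ symbols travel from node $m$ to node $0$. Give each source $K$ input slots, and assign each slot a column of a Vandermonde matrix with $K$ rows. Each source multiplies its slots by their columns and adds the result to the passing block. Empty slots contain zero. Any $K$ columns are independent, so node $0$ can recover any $K$ occupied slots once it knows which they are. The link bandwidth has been shared among the sources without any switching decision.

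## IV. Overview of Two-Phase Coding

We first describe how capacity is reserved. A *pool* consists of a hub node $k$, a set $\Pi$ of source–destination pairs, and two capacity vectors $a$ and $b$. It is *valid* for $\mathcal T$ if, for every $T\in\mathcal T$:

- the traffic of the pairs in $\Pi$ can flow from its sources to $k$ within $a$;
- the same traffic can flow from $k$ to its destinations within $b$.

These two flows may depend on $T$. They serve only as certificates, and the network never computes them.

A *basic plan* is a finite collection of valid pools whose sets $\Pi$ partition the source–destination pairs. Its *reservation* is the sum of $a+b$ over its pools. A *plan* is a finite convex combination of basic plans. Its reservation is the corresponding combination of their reservations.

Each packet is cut into fragments, one for each basic plan, in proportion to the weights of the combination. A fragment carries a label identifying its packet and is assigned to the pool containing its pair. Each pool has two fixed layers, one within $a$ and one within $b$, whose coefficients are drawn at random when the network is provisioned.

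- **Phase 1:** Each ingress writes its fragments into its first input slots and writes zero into the others. It sends the number of occupied slots to the hub on a thin fixed circuit. The hub router recovers the fragments by solving a linear system.
- **Phase 2:** The hub router solves a second linear system. It chooses its inputs so that each fragment appears, uncoded, in one of the first output slots at its destination. Each egress learns its number of useful slots on a thin fixed circuit.

The counts act as frame headers. No information is kept between frames, so the traffic can change arbitrarily from one frame to the next.

*Theorem 2:* If a plan for $\mathcal T$ has reservation at most $\gamma u$, then throughput $1/\gamma$ is attainable by oblivious two-phase schemes. If every basic plan has a single pool, then the ingress forwards packets without consulting their destinations.

The proof is in Appendix B.

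## V. Hose Traffic

The next theorem is our main result.

*Theorem 3:* In every network with symmetric capacities, and for all $\vec R$ and $\vec C$, throughput $\lambda_{\rm OPT}/3$ is attainable for $\mathcal T(\vec R,\vec C)$ by oblivious two-phase schemes that support indirection. For every separable family, the same holds with $\lambda_{\rm OPT}/5$.

*Proof:* Scale the traffic so that $\lambda_{\rm OPT}=1$.

*Hose families.* Reversing all flows and exchanging $a$ with $b$ exchanges the roles of $\vec R$ and $\vec C$. We may therefore assume that $s=\sum_jC_j\le\sum_iR_i$. Put
$$\alpha_k=\frac{R_k}{\sum_iR_i},\qquad P_{kj}=\alpha_kC_j .$$
The matrix $P$ has row sums $\alpha_ks\le R_k$ and column sums $C_j$, so it is routable. Hence, for each $k$ with $\alpha_k>0$, there is a flow $f^k$ that sends $C_j$ from $k$ to every $j$, and
$$\sum_k\alpha_kf^k\le u. \tag{1}$$

Basic plan $k$ has weight $\alpha_k$ and a single pool, with hub $k$ and
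$$a=u+\bar f^k,\qquad b=f^k. \tag{2}$$

To check validity, let $T$ be a hose matrix with row sums $r_i$ and total $\sigma\le s$. Consider the auxiliary matrix
$$t'_{ij}=r_iC_j/s. \tag{3}$$
Its row sums are $r_i\le R_i$ and its column sums are $\sigma C_j/s\le C_j$, so it is routable. Its routing moves all ingress traffic of $T$ within $u$, leaving at most $C_j$ at each node $j$. From there, the traffic reaches $k$ within $\bar f^k$. Since the column sums of $T$ are at most $C_j$, it can then be delivered within $f^k$.

By (1) and the symmetry of $u$, the reservation is
$$u+\sum_k\alpha_k\bar f^k+\sum_k\alpha_kf^k\le3u.$$

*Separable families.* Let $s$ be the smaller of the largest coordinate sum in $\mathcal R$ and the largest coordinate sum in $\mathcal C$. Choose $r^*\in\mathcal R$ and $c^*\in\mathcal C$, each with sum $s$. Define $\alpha_k$, $P$, and $f^k$ as above, with $r^*,c^*$ in place of $\vec R,\vec C$. Take
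$$a=u+\bar f^k,\qquad b=f^k+2u.$$

The argument for $a$ is unchanged. For $b$, let $T$ have column sums $c_j$ and total $\sigma\le s$. Move the traffic in three steps.

1. Send it from $k$ to the distribution $(\sigma/s)c^*$, within $f^k$.
2. Move it to the distribution $(\sigma/s)r^*$, within $u$, by reversing a routing of $(\sigma/s)P$.
3. Move it to the distribution $c$, within $u$, by routing the matrix $[r_i^*c_j/s]$. This matrix belongs to the family by downward closure.

The reservation is at most $5u$. Theorem 2 completes both cases. ∎

Computing $\lambda_{\rm OPT}$ is coNP-hard (see [10]), but the hose plan does not need its value. Compute the largest $\lambda_P$ for which $\lambda_PP$ is routable, and use the resulting flows in (2). Since $\lambda_P\ge\lambda_{\rm OPT}$, the plan is valid for $\lambda_{\rm OPT}\mathcal T(\vec R,\vec C)$. One maximum concurrent flow computation therefore determines all reservations.

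Since our scheme uses coding, it is natural to allow coding in the benchmark too. Recent preprints show that coding can beat routing in undirected networks [19], [21]. Call $T$ *codable* if, for every $\theta<1$, there are a frame length $K$ and a layer with at most $Ku_e$ transmissions on each link that simultaneously copies $\lceil K\theta t_{ij}\rceil$ input symbols at $i$ to output slots at $j$, for all $i,j$. Let $\lambda_{\rm LIN}$ be the supremum of the $\lambda$ for which every matrix in $\lambda\mathcal T$ is codable. Then $\lambda_{\rm LIN}\ge\lambda_{\rm OPT}$.

*Theorem 4:* For hose families, Theorem 3 holds with $\lambda_{\rm LIN}$ in place of $\lambda_{\rm OPT}$.

The proof is in Appendix C.

## VI. Arbitrary Traffic

We now remove all prior information about traffic. Let $\mathcal T_G$ be the family of all matrices routable in $G$. A scheme with throughput $1/\gamma$ for $\mathcal T_G$ serves every matrix within a factor $\gamma$ of the best routing for that matrix.

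Local traffic must now stay local, so the hub depends on both endpoints. We cluster the nodes hierarchically and use a hub in the smallest cluster containing the source and the destination. A fragment visits only this hub. Coding takes the place of the switching that would otherwise occur at the lower levels.

*Theorem 5:* In every $n$-node network with symmetric capacities, throughput $\Omega(1/\log n)$ is attainable for $\mathcal T_G$ by oblivious two-phase schemes.

Lower bounds for oblivious routing do not carry over to coded schemes, as Theorem 3 shows. A separate argument establishes that Theorem 5 is tight.

*Theorem 6:* Let $G$ be the unit-capacity path on $n>2h$ nodes. If an $h$-phase scheme, even a traffic-aware one, carries every matrix in $\lambda\mathcal T_G$, then
$$\lambda\le\frac{4h}{\log_2(n/2h)}.$$

This bound permits every field, every frame length, and arbitrary nonlinear computation in the routers. Both theorems are proved in Appendix D.

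## VII. The Role of the Intermediate Router

The point-to-point pipe model uses no intermediate router, and it performs poorly in the experiments of [10]. Its coded counterpart is a one-phase scheme. As long as the sources are oblivious, coding cannot give it constant efficiency.

*Theorem 7:* Consider the unit-capacity star with $3m$ leaves. Let $R_i=C_i=1$ at the leaves and $R_i=C_i=0$ at the center, so that $\lambda_{\rm OPT}=1$. Every oblivious one-phase scheme has throughput at most $2/\sqrt m$.

If the endpoints know the traffic, the hub router can be replaced by a fixed sequence of linear maps. Each source sends each symbol at two positions in this sequence. The positions are chosen so that all interference cancels when the destination adds its two observations. This is the pairing idea of ergodic interference alignment [14].

*Theorem 8:* If a plan for $\mathcal T$ has reservation at most $\gamma u$, then throughput $1/(2\gamma)$ is attainable by traffic-aware one-phase schemes. In particular, with symmetric capacities they attain $\lambda_{\rm OPT}/6$ for every hose family and $\Omega(1/\log n)$ for $\mathcal T_G$.

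In this scheme the whole network is a single fixed linear map. The construction uses frames that are exponentially long in the number of slots. Both theorems are proved in Appendix E.

## VIII. Related Work

Routing through a random intermediate node is due to Valiant [17]. Its use in statically provisioned backbones was developed by Kodialam *et al.* [10], [11] and by Zhang-Shen and McKeown [20]. Choosing split ratios in proportion to the hose bounds and comparing with a product matrix is the standard way to obtain the factor 2 for $\vec R=\vec C$. Theorem 3 adds the auxiliary matrix (3), which confines the remaining uncertainty to single-commodity flows.

Lemma 1 below is an instance of algebraic network coding. Koetter and Médard [13] showed that one static code can serve many failure patterns. Ho *et al.* [8] analyzed random codes with several sources. For a single destination, these methods already give an efficient static scheme. We use them for traffic with many sources and many destinations. Reversal of linear codes appears in [12].

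Theorem 5 uses the decomposition of Fakcharoenphol, Rao, and Talwar [4], together with Räcke's passage from distances to congestion [15]. The additional step is to give every level its own pools, so that each fragment visits one router, while keeping the total loss at $O(\log n)$.

Theorem 1 is a fractional, traffic-dependent version of the hop–load tradeoff for virtual path layouts [6]. The proof of Theorem 6 combines the rank formula for completing a triangular matrix [18] with the idea of conditioning on a few common symbols, which goes back to Valiant [16]. The proof of Theorem 7 uses the entropy inequality for sums of Kaimanovich and Vershik [9]. Theorem 8 applies interference alignment [2], [14] to a channel that the network itself creates. Networks without switches have also been studied in the setting of wavelength routing [1].

## IX. Conclusion

In networks with symmetric capacities, a static linear layer and two phases achieve at least one third of the optimal dynamic throughput for every hose model, in the limit of long frames. The scheme is oblivious and supports indirection. An oblivious scheme that gives up either the linear operations or the second phase can lose a polynomial factor. For unrestricted traffic, the worst-case loss of two phases is $\Theta(\log n)$.

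The best constant for hose traffic remains open. So do the frame length needed to approach it and the case of asymmetric link capacities.

## Appendix

### A. Proof of Theorem 1

Put $\beta=m^{1/h}/e^2$. The assumption on $h$ gives $\beta\ge2$. Write $\ln_+x=\max(0,\ln x)$. For a source $v$, let $p_v(i)=|v-i|+1$. Give a circuit $c$ from $i$ to $j$ the weight
$$y_v(c)=\ln_+\frac{p_v(j)}{\beta\,p_v(i)}.$$
Along a route from $v$ to $0$ with at most $h$ circuits, the ratios telescope. The total weight is therefore at least $\ln(v+1)-h\ln\beta$.

Let $x_c$ be the bandwidth of $c$, and let $\lambda$ be the throughput. Source $v$ alone must be able to send $\lambda$, so
$$\lambda\,[\ln(v+1)-h\ln\beta]\le\sum_cx_cy_v(c). \tag{4}$$

Fix $c$ and put $d_c=|i-j|$. We have $p_v(j)\le p_v(i)+d_c$. If $y_v(c)>0$, then $d_c>p_v(i)$, and hence $p_v(j)\le2d_c$. Each value of $p_v(i)$ occurs for at most two sources $v$. Also,
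$$\sum_{p\ge1}\ln_+(z/p)\le\int_0^z\ln(z/p)\,dp=z.$$
Taking $z=2d_c/\beta$ gives $\sum_vy_v(c)\le4d_c/\beta$.

The links have total capacity $2m$, so $\sum_cx_cd_c\le2m$. Sum (4) over $v$ and use $\ln m!\ge m(\ln m-1)$ to obtain
$$\lambda m(2h-1)\le8m/\beta .$$
Thus $\lambda\le8e^2/(hm^{1/h})<60/(hm^{1/h})$. ∎

Only matrices with one nonzero entry were used. For these, the max-flow min-cut theorem shows that coding in the routers cannot beat a flow through $h$ successive layers of circuits. The bound therefore also covers all $h$-phase schemes whose layers consist of circuits.

### B. Proof of Theorem 2

Every layer can be *reversed*. Reverse the order and direction of its transmissions, exchange input and output slots, and keep each coefficient on the reversed connection. An entry of the transfer matrix is a sum, over chains of transmissions, of products of coefficients. Reversal therefore transposes the transfer matrix.

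*Lemma 1:* Fix a hub $k$, a capacity vector $a$, and positive integers $q$ and $M$. Over every sufficiently large finite field of characteristic two, there is a layer with $M$ input slots at each node, output slots at $k$, and at most $(q+n)\lceil qa_e\rceil$ transmissions on each link $e$, with the following property.

Let $S$ be any set of input slots, with $n_i$ slots at node $i$, such that the supplies $n_i/q^2$ can flow to $k$ within $a$. Then the columns of the transfer matrix indexed by $S$ are linearly independent.

*Proof:* Use $q+n$ steps. In each step, link $e$ carries $\lceil qa_e\rceil$ symbols. Each is a linear combination, with its own indeterminate coefficients, of everything the sender held before that step. The output slots at $k$ contain everything that $k$ holds at the end.

Consider the time-expanded network, which has unlimited storage at nodes and capacity $\lceil qa_e\rceil$ on link $e$ in each step. Given $S$, decompose the assumed flow into simple paths to $k$. Launch $q$ times this flow in each of the first $q$ steps, advancing one link per step.

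In any step, a given path uses a given link for at most one launch. The load on $e$ is thus at most $qa_e$. In total, $n_i$ units leave node $i$ and reach $k$ by the last step. The supplies and capacities are integers, so an integral flow also exists.

This integral flow gives each slot in $S$ its own chain of transmissions to $k$. Set the coefficients along these chains to one and all others to zero. The columns indexed by $S$ then contain an identity submatrix. Hence one of their maximal minors is a nonzero polynomial over $GF(2)$.

There are finitely many sets $S$, so the product of the chosen minors is a nonzero polynomial. Over a sufficiently large field it is nonzero at some choice of coefficients, and indeed at most choices. ∎

Apply Lemma 1 to $\bar b$ and reverse the resulting layer. This gives a layer with input slots at $k$, with $M$ output slots at each node, and with at most $(q+n)\lceil qb_e\rceil$ transmissions on link $e$. Its *rows* indexed by a set $S'$ are independent whenever the corresponding demands, divided by $q^2$, can be served from $k$ within $b$.

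*Proof of Theorem 2:* Scale the family and the plan so that $\gamma=1$, and fix $\theta<1$. We will choose a small $\varepsilon>0$, then a large $q$, then a large packet length $L$. Put $K=\lfloor q^2L/\theta\rfloor$.

For $T\in\mathcal T$, a message of at most $\lceil K\theta t_{ij}\rceil$ symbols occupies at most $q^2t_{ij}+2$ packets. Add $\varepsilon$ to every entry of every vector $a$ and $b$, and require $2n^2/q^2\le\varepsilon$. The packet counts of a pool, divided by $q^2$, can then flow to and from its hub within the enlarged vectors. Indeed, the excess of $2/q^2$ per pair can follow arbitrary simple paths.

Choose $M$ to exceed every possible number of packets at a node. For each pool, let $A$ and $B$ be the transfer matrices of the two layers constructed above, over one field common to all pools. None of these choices depends on $L$.

A fragment for a basic plan of weight $\omega$ has $\omega L+o(L)$ symbols, including its label and padding. Run the layers of its pool once for each symbol position.

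In Phase 1, the counts tell the hub the set $S$ of occupied slots. It observes $A_Sx_S$, where $A_S$ is the submatrix of columns in $S$. These columns are independent, so the hub recovers $x_S$.

In Phase 2, let $S'$ be the set of destination slots and let $z$ be the desired contents. The submatrix $B_{S'}$ of rows in $S'$ has full row rank, so the hub can choose an input $w$ with $B_{S'}w=z$. Each egress uses its count to discard the other slots, and uses the labels to reassemble its messages.

The circuits for the counts use a number of symbols independent of $L$. Since the reservation is at most $u$, the number of transmissions on link $e$ is at most
$$q^2L\,[\,u_e+O(\varepsilon)+O(1/q)+o(1)\,],$$
where $o(1)$ refers to $L\to\infty$. As $u_e>0$ and $\theta<1$, this is at most $Ku_e$ for suitable parameters.

If each basic plan has one pool, the ingress treats all packets alike. Only the hubs need to resolve a label to a destination. ∎

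### C. Proof of Theorem 4

Fix any positive $\lambda<\lambda_{\rm LIN}$ and scale it to one, so that every hose matrix is codable. Suppose first that $\sum_jC_j\le\sum_iR_i$, and define $\alpha_k$ and $P$ as in Theorem 3.

Let $T'$ be the matrix (3), with row sums $r_i$ and column sums $c'_i$. For $X\subseteq N$, let $u(X)$ denote the capacity of the links leaving $X$. All information sent from $X$ to its complement crosses these links. Since $T'$ is codable,
$$\sum_{i\in X}(r_i-c'_i)\le\sum_{i\in X,\ j\notin X}t'_{ij}\le u(X).$$
By the max-flow min-cut theorem, a single-commodity flow with net supplies $r_i-c'_i$ exists within $u$. This is the only property of $T'$ that Theorem 3 needs.

We now replace the flows $\bar f^k$ and $f^k$ by auxiliary links. For each hub $k$, add a node $k'$ with a link of capacity $C_j$ from every $j$. Add a node $k''$ with a link of capacity $C_j$ to every $j$. Both new nodes represent router $k$.

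Pool $k$ collects its traffic at $k'$, using $u$ and the links into $k'$. It delivers from $k''$, using the links out of $k''$. Apply the construction of Appendix B, which does not use the symmetry of the links. Up to an error that is an arbitrarily small multiple of $q^2L$, the usage is:

- $q^2Lu$ on the real links;
- $q^2LP^{\mathsf T}$ on the auxiliary links in Phase 1;
- $q^2LP$ on the auxiliary links in Phase 2.

The nodes $k'$ transmit nothing, so all symbols for them can be sent in one batch at the end of Phase 1. The nodes $k''$ receive nothing, so all symbols from them can be sent in one batch at the start of Phase 2.

Carry the second batch by repeated use of a fixed layer for the codable matrix $P$. Carry the first batch by repeated use of its reversal, which fits because $\bar u=u$. Send the arbitrarily small remainders on circuits. The total usage, divided by $q^2L$, exceeds $3u$ by an arbitrarily small amount.

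If $\sum_jC_j>\sum_iR_i$, construct the layers for the family with $\vec R$ and $\vec C$ exchanged. Then reverse both layers and exchange the phases. Transposition exchanges the two rank conditions used in Appendix B, so the same router operations apply. ∎

### D. Proofs of Theorems 5 and 6

We use the following result of [4]. For every metric $d$ on $n$ points, there is a random finite sequence of nested partitions $\mathcal P_i$, indexed by consecutive integers and running from singletons to the whole set. Every cluster of $\mathcal P_i$ has diameter at most $2^i$, and for all $x,y$,
$$\mathbb E\sum_{i:\ \mathcal P_i\text{ separates }x,y}2^i\le O(\log n)\,d(x,y). \tag{5}$$

In Lemma 2 and the proof of Theorem 5, a link and its reverse are treated as one edge. All reservations are equal in the two directions.

*Lemma 2:* For all positive edge lengths $\ell$, there is a basic plan for $\mathcal T_G$ whose reservation $c$ satisfies $\ell\cdot c\le O(\log n)\,\ell\cdot u$.

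*Proof:* Let $d$ be the shortest-path metric, and draw partitions satisfying (5). For each cluster $Q\in\mathcal P_{i+1}$, create a pool whose hub is any node of $Q$. Assign to it the pairs in $Q$ that are separated by $\mathcal P_i$. Every pair of distinct nodes belongs to exactly one pool.

For each child $S\in\mathcal P_i$ of $Q$, let $U_S$ be the total capacity of the edges leaving $S$. Add the following amounts to both $a$ and $b$.

1. For each edge $e$ inside $S$, add $\min(u_e,U_S)$ along a shortest path between its ends.
2. For each edge $e$ leaving $S$, add $u_e$ along a shortest path from its end in $S$ to the hub.

To check validity, route $T\in\mathcal T_G$ on simple paths within $u$. Every path that starts in $S$ and belongs to this pool must leave $S$. Cut each such path just before its first edge leaving $S$.

These prefixes have total value at most $U_S$. They therefore put at most $\min(u_e,U_S)$ on each edge inside $S$, and item 1 supports them. The prefixes cut just before a given edge $e$ have total value at most $u_e$, so item 2 takes them to the hub. The same argument, applied to the last entry into each destination cluster, verifies $b$.

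We now bound the cost. Write $d(e)\le\ell_e$ for the distance between the ends of $e$. By (5),
$$\mathbb E\sum_i\sum_{S\in\mathcal P_i}2^iU_S\le O(\log n)\,\ell\cdot u. \tag{6}$$

For a given $S$, item 2 costs at most $2^{i+1}U_S$. In item 1, the edges with $d(e)\le2^i/n^2$ cost at most $2^iU_S$ in total, since there are fewer than $n^2$ edges. Both contributions are covered by (6).

Every other edge in item 1 satisfies $2^i/n^2<d(e)\le2^i$. For a fixed edge this happens at $O(\log n)$ levels, and each costs at most $u_e\ell_e$. The expected total is thus $O(\log n)\,\ell\cdot u$, and some outcome meets this bound. ∎

*Proof of Theorem 5:* Let $\gamma$ be twice the factor in Lemma 2. The symmetric reservations of plans form a convex set. Suppose that this set misses the open convex set $\{c: c_e<\gamma u_e\text{ for all }e\}$.

A separating hyperplane gives a nonzero $\ell\ge0$ with $\ell\cdot c\ge\gamma\,\ell\cdot u$ for every such reservation $c$. Apply Lemma 2 to $\ell+\eta\mathbf 1$. For some reservation $c$,
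$$\gamma\,\ell\cdot u\le(\ell+\eta\mathbf 1)\cdot c\le\frac\gamma2(\ell+\eta\mathbf 1)\cdot u.$$
This fails for small $\eta>0$. Hence some plan has reservation at most $\gamma u$, and Theorem 2 applies. ∎

For Theorem 6, number the path $1,\ldots,n$. If $H$ is a transfer matrix, let $H[{>}b,{\le}a]$ be its submatrix from the inputs at nodes up to $a$ to the outputs at nodes beyond $b$. Put
$$f_H(a,g)=\operatorname{rank}H[{>}a+g,\ {\le}a].$$
This quantity is nonincreasing in $g$. Also, $f_H(a,0)$ is at most the number of transmissions on link $(a,a+1)$. Indeed, when the inputs beyond $a$ are zero, those transmissions determine all outputs beyond $a$.

*Lemma 3:* Fix a positive integer $g$, and let $I$ be the set of positions in $\{1,\ldots,n-1\}$ in one residue class modulo $g$. There is a space $W$ of linear forms in the inputs, with
$$\dim W\le\sum_{a\in I}[f_H(a,g)-f_H(a,2g)],$$
such that the outputs at each node $v$ are determined by the values of these forms and the inputs at nodes beyond $v-2g$.

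*Proof:* Let $W|_a$ denote the restriction of $W$ to the inputs at nodes up to $a$. We arrange that $W|_a$ contains the row space of $H[{>}a+g,{\le}a]$ for every $a\in I$.

Start with $W=0$ and process $I$ in decreasing order. When $a$ is reached, the property at $a+g$ implies that $W|_a$ contains the row space of $H[{>}a+2g,{\le}a]$. For the largest $a\in I$, that matrix has no rows. It therefore suffices to add $f_H(a,g)-f_H(a,2g)$ forms.

Given $v$, choose the integer $a$ in the residue class with $a+g<v\le a+2g$. If $a\le0$, all inputs lie beyond $v-2g$ and there is nothing to prove. Otherwise, each output form at $v$ agrees with a form in $W$ on the inputs up to $a$. Their difference involves only inputs beyond $a$, and $a\ge v-2g$. ∎

*Proof of Theorem 6:* Let $f(a,g)$ be the sum of $f_H(a,g)$ over the $h$ layers. Then $f(a,0)\le K$.

Fix $g$ with $D=2hg\le n-1$. By averaging, there is a residue class for which the $h$ spaces from Lemma 3 have total dimension
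$$\mu\le\frac1g\sum_{a=1}^{n-1}[f(a,g)-f(a,2g)]. \tag{7}$$
Fix bases of these spaces. Call their $\mu$ values in an execution the *common symbols*.

Consider unit demands from $1$ to $1+D$, from $1+D$ to $1+2D$, and so on. This matrix is routable. It has $\lfloor(n-1)/D\rfloor\ge(n-1)/(4hg)$ demands. Give each demand a message of $\lceil\lambda K\rceil$ symbols.

We claim that the common symbols determine all messages. Otherwise, take two executions with equal common symbols but different messages. Let $x$ be the rightmost source whose message differs. Initially, all routers beyond $x$ have the same information in the two executions. By Lemma 3 and induction, after phase $p$ the same holds for all routers $v\ge x+2pg$. Router $x+D$ therefore decodes the same message in both executions, a contradiction.

It follows that $\mu\ge\lambda K(n-1)/(4hg)$. Combining this with (7),
$$\frac{\lambda K(n-1)}{4h}\le\sum_{a=1}^{n-1}[f(a,g)-f(a,2g)].$$
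Sum over $g=1,2,4,\ldots$ with $2hg\le n-1$. There are at least $\log_2(n/2h)$ such values. The right sides telescope to at most $(n-1)K$, which proves the theorem. ∎

### E. Proofs of Theorems 7 and 8

Let $\mathsf H$ denote entropy and $\mathsf I$ mutual information, both to base $|F|$. For independent random vectors $Y$ and $Z$, put
$$\Delta(Y;Z)=\mathsf H(Y+Z)-\mathsf H(Z)=\mathsf I(Y;Y+Z).$$

*Lemma 4:* For independent random vectors, the following hold.

1. $\Delta(Y;Z+Z')\le\Delta(Y;Z)$.
2. $\Delta(AY;AZ)\le\Delta(Y;Z)$ for every matrix $A$.
3. If $Y_1,\ldots,Y_r$ take values in $F^K$, then $\sum_i\Delta(Y_i;\sum_{l\ne i}Y_l)\le K$.

*Proof:* The first two statements follow from the data processing inequality. By the first, the sum in the third is at most
$$\sum_i\Delta\Big(Y_i;\sum_{l<i}Y_l\Big)=\mathsf H\Big(\sum_iY_i\Big)\le K. \qquad ∎$$

*Proof of Theorem 7:* Use $m$ leaves as sources and the other $2m$ as destinations. We consider only traffic in which every source sends $\lceil\lambda K\rceil$ symbols and the sources have distinct destinations. By obliviousness, the inputs at all other nodes are fixed constants.

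Source $x$ transmits at most $K$ symbols. Each is the sum of a linear function of its input slots and a linear function of symbols it received earlier. Collect the first terms into a vector $s_x\in F^K$. By induction over the transmissions, every transmitted symbol is an affine function of the vectors $s_x$.

Destination $y$ receives at most $K$ symbols. After subtracting a constant, it therefore observes
$$\sum_xA_{yx}s_x\in F^K,$$
where the matrices $A_{yx}$ are fixed.

Let $S_{xj}$ be the value of $s_x$ when $x$ has a uniformly random message for $j$. By obliviousness, its distribution does not depend on the other sources' destinations. Take all the $S_{xj}$ to be independent.

Put $t=\lfloor\sqrt m\rfloor$. Choose a source $x$ uniformly. Then choose, uniformly, distinct destinations $y,j_1,\ldots,j_t$ and $\pi(x')$ for all $x'\ne x$. This requires $m+t\le2m$ destinations. For fixed choices, write
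$$Z=\sum_{x'\ne x}A_{yx'}S_{x'\pi(x')},\qquad Y_j=A_{yx}S_{xj}.$$

When $x$ sends to $y$, its message can be recovered from $Y_y+Z$. Hence $\lambda K\le\Delta(Y_y;Z)$. Adding the independent vectors $Y_{j_1},\ldots,Y_{j_t}$ to $Y_y+Z$ cannot reduce its entropy. Build this larger sum from $Z$ one term at a time, adding $Y_y$ last. Parts 1 and 2 of Lemma 4 give
$$\lambda K\le\sum_{i=1}^t\Delta(Y_{j_i};Z)+\Delta\Big(S_{xy};\sum_{i=1}^tS_{xj_i}\Big). \tag{8}$$

Average (8) over the random choices. For the $i$th term, extend $\pi$ by setting $\pi(x)=j_i$, and condition on $y$ and the extended assignment. The source $x$ remains uniform. By part 3 of Lemma 4, the mean of this term is at most $K/m$.

For the last term, condition on $x$ and the set $\{y,j_1,\ldots,j_t\}$. Then $y$ is uniform in that set, so part 3 bounds the mean by $K/(t+1)$. Therefore
$$\lambda\le\frac tm+\frac1{t+1}\le\frac2{\sqrt m}. \qquad ∎$$

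*Proof of Theorem 8:* Use the construction of Appendix B. Consider a pool with transfer matrices $A$ and $B$. Let $\mathcal G$ be the set of all matrices over $F$ that map the hub's Phase 1 outputs to its Phase 2 inputs.

For each $\Gamma\in\mathcal G$, the composition $B\Gamma A$ is the transfer matrix of a single layer, because the hub applies the fixed map $\Gamma$ without its router. Run this layer once for every $\Gamma$, in a fixed order.

The message lengths determine the occupied input slots $S$, the destination slots $S'$, and the permutation matrix $J$ that matches them. Suppose that $S$ is nonempty. Since $A_S$ has a left inverse and $B_{S'}$ has a right inverse, there is a nonzero $\Gamma^*\in\mathcal G$ with
$$B_{S'}\Gamma^*A_S=J.$$
All endpoints know the lengths, so they can select the same $\Gamma^*$.

The field has characteristic two, so $\mathcal G$ splits into pairs $\{\Gamma,\Gamma+\Gamma^*\}$. The sources write the same vector $x_S$ in both runs of a pair, and zero in all other slots. Each destination adds the contents of its slots from the two runs. Together, the destinations obtain
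$$B_{S'}\Gamma A_Sx_S+B_{S'}(\Gamma+\Gamma^*)A_Sx_S=Jx_S.$$

Thus $|\mathcal G|$ runs deliver $|\mathcal G|/2$ symbols of every fragment. Pad fragment lengths to multiples of $|\mathcal G|/2$ and repeat the sequence. Since $\mathcal G$ does not depend on $L$, the padding is negligible as $L\to\infty$. The link usage is asymptotically twice that in Appendix B, which gives throughput $1/(2\gamma)$. The two special cases follow from the plans constructed for Theorems 3 and 5. ∎
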